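# Linear Bandits with Parameter Noise: Unknown Covariance and Covariance-Specific Minimax Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits on the $\ell_p$ unit ball, $1<p\le2$, with i.i.d. reward vectors of covariance $\Sigma$. Let $q$ be the dual exponent and $\sigma_q^2=(\sum_i\Sigma_{ii}^{q/2})^{2/q}$. For fixed $p$, Ezer, Peled-Cohen and Mansour obtained regret $\widetilde O(d+\sqrt{dT\sigma_q^2})$ when $\Sigma$ is known. For unknown $\Sigma$ they paid an extra $d^{2/3+2/(3q)}T^{1/3}$ and left its removal open.

We remove this term and also improve the leading one. Without knowing $\Sigma$, our algorithm has regret $\widetilde O(d+d^{1/q}\sqrt{T\operatorname{tr}\Sigma})$. We then determine the minimax regret for each individual $\Sigma$ that leaves constant room for the mean. It is $\widetilde\Theta(\min\{T,d+\Gamma(\Sigma)\sqrt T\})$, where $\Gamma(\Sigma)$ is given by a convex program and equals $\operatorname{tr}\Sigma^{1/2}$ for $p=2$. This can be smaller than the earlier rate by a factor of $\sqrt d$. The leading term $\Gamma(\Sigma)\sqrt T$ is also attainable for unknown $\Sigma$, at an additive cost of $\mathrm{poly}(d)\,T^{1/3}$. On the Euclidean ball, that exponent cannot be lowered.

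## 1 Introduction

In a linear bandit problem, a learner repeatedly selects an action $a_t\in\mathcal A\subseteq\mathbb R^d$ and collects a reward whose mean is linear in $a_t$. Under *parameter noise* (Lattimore and Szepesvári, 2020, Chapter 29), the reward is $a_t^\top\theta_t$ for i.i.d. vectors $\theta_t$. For example, $\theta_t$ may describe the tastes of a random customer. Action $a$ then has variance $a^\top\Sigma a$, so the learner has some control over the noise it faces.

Ezer et al. (2026) used this to prove variance-dependent bounds for a simple explore-exploit algorithm on $\ell_p$ balls. Their results (Theorems 3.7, 3.9 and 4.1 there) raise two questions.

The first, which they pose explicitly, is whether their rate can be achieved without knowing $\Sigma$. The obstacle comes from rare events. A learner that explores for $n$ rounds may miss an event of probability $1/n$. Such an event can move the mean by $1/n$, and committing to the resulting estimate costs $T/n^2$. Balancing the two costs gives $T^{1/3}$.

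The second is whether $\sqrt{dT\sigma_q^2}$ is the right rate for a given $\Sigma$. Their lower bound uses isotropic noise, so it does not cover noise concentrated in a few directions. We answer both questions.

### Our Contributions

For positive semidefinite matrices, define
$$\psi(M)=\Big(\sum_{i=1}^dM_{ii}^{q/2}\Big)^{2/q},\qquad \Gamma(\Sigma)^2=\inf_{C\succ0}\psi(C)\operatorname{tr}(C^{-1}\Sigma).$$
Our main result, Theorem 3.1, gives for every matrix $C\succ0$ an algorithm with regret
$$\widetilde O\Big(qd+\sqrt{qT\,\psi(C)\operatorname{tr}(C^{-1}\Sigma)}\Big).$$
The algorithm needs no knowledge of $\Sigma$, not even its scale. We use it in three ways, summarized in Table 1.

1. **Unknown covariance.** Taking $C=I$ resolves the open question. The leading term is never larger than the earlier *known*-covariance one, and it can be smaller by a factor of $d^{1/2-1/q}$.
2. **Known covariance.** Optimizing $C$ gives the leading term $\Gamma(\Sigma)\sqrt T$. We prove a matching lower bound with covariance exactly $\Sigma$, including the additive $d$.
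3. **Learned covariance.** Learning $C$ recovers $\Gamma(\Sigma)\sqrt T$ at a $T^{1/3}$ cost. For this sharper leading term, such a cost is unavoidable when $p=2$.

**Table 1.** Regret on the $\ell_p$ ball for fixed $p\in(1,2]$, up to logarithmic factors.

| Covariance | Ezer et al. (2026) | This paper | Result |
|---|---|---|---|
| Unknown | $d^{2/3+2/(3q)}T^{1/3}+\sqrt{dT\sigma_q^2}$ | $d+d^{1/q}\sqrt{T\operatorname{tr}\Sigma}$ | Corollary 3.2 |
| Unknown | as above | $d^{4/3}T^{1/3}+\Gamma(\Sigma)\sqrt T$ | Theorem 3.5 |
| Known | $d+\sqrt{dT\sigma_q^2}$ | $d+\Gamma(\Sigma)\sqrt T$ | Corollary 3.3 |
| Known, lower bound | $\sqrt{dT\sigma_q^2}$ for $\Sigma\propto I$ | $\min\{T,d+\Gamma(\Sigma)\sqrt T\}$ | Theorem 4.1 |

### 1.1 Previous Work

**Stochastic linear bandits on curved sets.** Rusmevichientong and Tsitsiklis (2010) showed that curvature lets separate exploration and exploitation phases reach $\sqrt T$ regret. Zhang et al. (2025) adapt this approach to the unknown parameter norm on ellipsoids. Both works consider additive noise. The closest work to ours is Ezer et al. (2026). Our exploration step follows their combination of median of means, a doubling search for the norm, and a quadratic bound on the gap. Our main addition is a verification step.

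**Adversarial linear bandits.** Regret $\widetilde O(\sqrt{dT})$ is due to Bubeck et al. (2012) for $p=2$ and to Bubeck et al. (2018) for $1<p<2$. Mayo (2026) proves a high-probability version for $p=2$. For random losses, that paper obtains $\widetilde O(d+\sqrt{dT\operatorname{tr}\Sigma}+\sqrt T)$ against the best action in hindsight, where the last term does not shrink with the variance. Exploring by symmetric local perturbations is an established idea (Abernethy et al., 2008; Lumbreras and Tomamichel, 2024). We use it to test an estimate.

**Variance dependent regret bounds.** The algorithm of Zhao et al. (2023) handles unknown variances. Here it gives $\widetilde O(d+d\sigma_{\max}\sqrt T)$, where $\sigma_{\max}^2=\max_{a\in\mathcal A}a^\top\Sigma a$. Corollary 3.2 also improves this bound, since $d^{2/q}\operatorname{tr}\Sigma\le d^2\sigma_{\max}^2$. Weltz et al. (2023) study pure exploration on finite sets with variances $a^\top\Sigma a$, assuming known positive bounds on them. The variational formula for $\operatorname{tr}\Sigma^{1/2}$ is familiar from full-matrix AdaGrad (Duchi et al., 2011).

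## 2 Preliminaries

**Learning model.** Fix $p\in(1,2]$ and $q=p/(p-1)$, and let $\mathcal A$ be the $\ell_p$ unit ball of $\mathbb R^d$. The vectors $\theta_t$ are i.i.d. from an unknown distribution $\nu$ on the $\ell_q$ unit ball, with mean $\theta^\star$ and covariance $\Sigma$. In round $t$ the learner picks $a_t\in\mathcal A$ and sees only $a_t^\top\theta_t$. The horizon $T$ is known. We write
$$\rho=\|\theta^\star\|_q,\qquad \Delta(a)=\rho-a^\top\theta^\star\in[0,2\rho],\qquad \mathcal R_T=\sum_{t\le T}\Delta(a_t).$$

**Notations.** Let $\|w\|_M^2=w^\top Mw$. For $\|x\|_q=1$, the best action for $x$ is $a(x)$, where $a(x)_i=\operatorname{sign}(x_i)|x_i|^{q-1}$. Given $\delta\in(0,1)$, let $L$ be the least odd integer with $L\ge8\log(7dT/\delta)$. The symbol $\lesssim$ hides absolute constants, and $\widetilde O$ also hides a fixed power of $L$.

**Lemma 2.1.** The function $\Gamma$ has the following properties.

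- (a) $\sigma_q^2\le\Gamma(\Sigma)^2\le d^{2/q}\operatorname{tr}\Sigma\le d\sigma_q^2$, and $\Gamma(\Sigma)^2\le\operatorname{rank}(\Sigma)\,\sigma_q^2$.
- (b) If $p=2$, then $\Gamma(\Sigma)=\operatorname{tr}\Sigma^{1/2}$.
- (c) $\Gamma$ is monotone, and $\Gamma(M+M')^2\le2\Gamma(M)^2+2\Gamma(M')^2$.

**Queries.** To *query* a vector $w\ne0$, play $w/\|w\|_p$ and multiply the reward by $\|w\|_p$. This reveals $w^\top\theta_t$ in one round. To query $0$, play $0$.

**Median of means.** Suppose each of $L$ independent variables lies in a given interval with probability at least $3/4$. By Hoeffding's inequality, their median lies there except with probability $e^{-L/8}$.

**Capped test.** For a random variable $W\ge0$, the procedure $\mathrm{Test}(W,u,m)$ draws $mL$ independent copies of $W$. It passes if the average of $\min\{W,mu\}$ is at most $4u$. Multiplicative Chernoff bounds for $\min\{W,mu\}/(mu)\in[0,1]$ show that, except with probability $e^{-2L/3}$,
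$$\mathbb EW\le2u\ \Longrightarrow\ \text{the test passes}\ \Longrightarrow\ \mathbb E\min\{W,mu\}\le8u.\tag{1}$$

## 3 Algorithms and Proof Sketches

We first describe the algorithm for a given matrix, and then show how to learn that matrix. Appendices A and B contain the full proofs.

### 3.1 EVE

EVE (Explore, Verify, Exploit) works in stages with doubling regret budgets $B$. Each stage estimates $\theta^\star$ and then checks the estimate in two ways. The algorithm commits only if both checks succeed.

> **Algorithm 1: EVE.** Input: $C_0\succ0$, $T$, $\delta$.
>
> Set $C=\frac12\big(C_0/\psi(C_0)+d^{-2/q}I\big)$ and $B_0=320qd\sqrt L$. For $B=B_0,2B_0,4B_0,\dots$, set $u_B=B^2/(qT)$ and run the following stage.
>
> 1. **Explore.** For $n=d,2d,4d,\dots$, compute $\hat\theta=\mathrm{Estimate}(n)$, until $n\|\hat\theta\|_q\ge B$. Set $x=\hat\theta/\|\hat\theta\|_q$ and $\hat a=a(x)$.
> 2. **Verify the spread.** To sample $W$, draw $g\sim\mathcal N(0,I)$, query $C^{-1/2}g$ twice, and square the difference. If $\mathrm{Test}(W,u_B,128n)$ fails, abandon the stage.
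> 3. **Verify the mean.** For $\varepsilon=\frac14,\frac18,\dots$, as long as $\varepsilon^2/n\ge u_B$, run $\mathrm{Probe}(\varepsilon)$. If it fails, abandon the stage.
> 4. **Exploit.** Play $\hat a$ until round $T$.

> **Algorithm 2: Estimate$(n)$.**
>
> A *sweep* draws a uniformly random orthonormal basis $f_1,\dots,f_d$ and queries each $C^{-1/2}f_j$ once, with answer $X_j$. It outputs $C^{1/2}\sum_jX_jf_j$. A *block* is the average of $n/d$ independent sweeps. Return the coordinatewise median of $L$ blocks.

> **Algorithm 3: Probe$(\varepsilon)$.**
>
> Set $u=\varepsilon^2/n$, $\tau=(\varepsilon/d)^{1/q}$ and $H=\operatorname{diag}\big(\max\{|x_i|,\tau\}^{q-2}\big)$. Repeat $L$ times:
>
> 1. Draw $y\sim\mathcal N(0,C/L)$ and set $z=\varepsilon Hy$. Querying $\hat a+z$ and then $\hat a-z$ gives one sample of
> $$D=\tfrac12\big[(\hat a+z)^\top\theta_t-(\hat a-z)^\top\theta_{t+1}\big]-z^\top\hat\theta.$$
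> 2. Run $\mathrm{Test}((D-D')^2,u,9/u)$, where $D,D'$ are independent samples with this $z$.
> 3. Compute the median $\hat\mu$ of $L$ averages, each of $1/u$ new samples of $D$.
>
> Pass if, in every repetition, the test passes and $|\hat\mu|\le8u$.

**Theorem 3.1.** For every $C_0\succ0$ and every $\nu$, with probability at least $1-\delta$, EVE satisfies
$$\mathcal R_T=\widetilde O\Big(qd+\sqrt{qT\,\psi(C_0)\operatorname{tr}(C_0^{-1}\Sigma)}\Big).$$

Since $\psi(I)=d^{2/q}$, Lemma 2.1(a) gives the following.

**Corollary 3.2 (unknown covariance).** With $C_0=I$, with probability at least $1-\delta$,
$$\mathcal R_T=\widetilde O\big(qd+d^{1/q}\sqrt{qT\operatorname{tr}\Sigma}\big)\le\widetilde O\Big(qd+\sqrt{qdT\sigma_q^2}\Big).$$

When $\Sigma$ is known, we can minimize the convex function $\operatorname{tr}(C_0^{-1}\Sigma)$ subject to $\psi(C_0)\le1$. A factor-two approximation suffices.

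**Corollary 3.3 (known covariance).** With this choice of $C_0$, with probability at least $1-\delta$, we have $\mathcal R_T=\widetilde O(qd+\Gamma(\Sigma)\sqrt{qT})$.

**Remark 3.4.** For a covariance of rank $r$, Corollary 3.3 replaces $\sqrt{dT\sigma_q^2}$ by at most $\sqrt{rT\sigma_q^2}$. There are gains at full rank too: if $p=2$ and the $i$-th eigenvalue is proportional to $i^{-2}$, the factor $\sqrt d$ becomes $\log d$. Our comparisons are for fixed $p$ and ignore logarithms. Relative to Ezer et al. (2026), we have the same factor $\sqrt q$ in the leading term, an additive $qd$ instead of $d$, and a higher power of $\log(1/\delta)$.

#### 3.1.1 Analysis and proof sketch

Take $p=2$ and $\rho\approx1$, so that $n\approx B$ and $H=I$, and ignore logarithms. The number $u_B$ is a guess for $v=\operatorname{tr}(C^{-1}\Sigma)$. A check can fail only if the guess is too small, so the budget never exceeds $d+\sqrt{Tv}$. The difficulty is that both checks may pass with $u_B\ll v$, because the variance comes from events that were never observed.

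If the spread check passes, we show that the error splits as
$$\theta^\star-\hat\theta=\phi+\beta,\qquad\|\phi\|_2\lesssim\sqrt{u_B/n},\qquad\|\beta\|_{C^{-1}}\le\sqrt{v/n}.$$
The fluctuation $\phi$ is as small as the guess predicts. The bias $\beta$ comes from the rare events. It is controlled only by the true $v$, but in the stronger norm $\|\cdot\|_{C^{-1}}$.

The probes control $\beta$ in the dual norm. A perturbation of size $\varepsilon$ costs $\varepsilon^2$ per round, so the budget pays for $n/\varepsilon^2$ rounds and exposes much rarer events. A random direction $y$ has $|y^\top\beta|\approx\|\beta\|_C$, and passing all probes implies $\|\beta\|_C\lesssim\sqrt{u_B/n}$. The bias therefore costs
$$T\|\beta\|_2^2\le T\|\beta\|_C\|\beta\|_{C^{-1}}\lesssim T\sqrt{u_Bv}/n\approx\sqrt{Tv},$$
however small the guess was. The probes grow gradually longer so that each one bounds the cost of the next. For $p<2$, the matrix $H$ fits the perturbation to the local curvature of the ball.

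### 3.2 EVE with a learned matrix

To approach $\Gamma(\Sigma)$ without knowing $\Sigma$, we first learn an upper bound on it. We use recursive preconditioning, an idea from private covariance estimation (Kamath et al., 2019).

> **Algorithm 4.** Set $K=\max\{1,(T/d^2)^{1/3}\}$, $\lambda=4d^{1-2/q}/K$ and $M=K\lambda I$. Repeat $\lceil\log_2K\rceil$ times:
>
> 1. To sample $Z$, draw a uniform unit vector $f$, query $M^{-1/2}f$ twice, and let $X$ be the difference of the answers. Put $Z=\frac d4X^2\big((d+2)ff^\top-I\big)$.
> 2. Let $\hat S$ be the average of $\lceil c_0d^2KL\rceil$ samples of $Z$, where $c_0$ is a large absolute constant.
> 3. Replace $M$ by $M^{1/2}(\hat S+I/4)M^{1/2}+\lambda I$.
>
> Then run EVE with a matrix $C_0$ satisfying $\psi(C_0)\operatorname{tr}(C_0^{-1}M)\le2\Gamma(M)^2$. If $M$ ever fails to be positive definite, play arbitrarily.

**Theorem 3.5.** For every $\nu$, with probability at least $1-2\delta$, Algorithm 4 has regret
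$$\widetilde O\big(qd+\sqrt q\,d^{4/3}T^{1/3}+\Gamma(\Sigma)\sqrt{qT}\big).$$

The proof shows that each iteration halves the excess of $M$, until $\Sigma\preceq M\preceq2\Sigma+3\lambda I$. The value of $K$ balances the sampling cost against the effect of $\lambda I$.

## 4 Lower Bounds

Our first lower bound holds for a prescribed covariance. Some room for the mean is necessary: if $p=2$ and $\operatorname{tr}\Sigma=1$, then $\theta^\star=0$ and there is no regret. Call $\Sigma$ *admissible* if it is the covariance of a centered vector $\xi$ with $\|\xi\|_q\le1/2$. Every covariance in the model becomes admissible after division by $16$.

**Theorem 4.1.** Let $\Sigma$ be admissible and $T\ge1$. For every algorithm, even one that knows $\Sigma$, there is a distribution $\nu$ on the $\ell_q$ unit ball with covariance exactly $\Sigma$ such that
$$\mathbb E\mathcal R_T\ge\frac{c_p}{\sqrt{\log(2dT)}}\min\{T,\ d+\Gamma(\Sigma)\sqrt T\}.$$
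Here $c_p>0$ depends only on $p$.

**Remark 4.2.** Corollary 3.3 with $\delta=1/(2T)$, together with $\mathcal R_T\le2T$, matches this bound. For fixed $p$, the minimax regret is thus determined up to logarithms for all $d$, $T$ and admissible $\Sigma$.

The next result shows that this rate requires knowledge of $\Sigma$.

**Proposition 4.3.** Let $p=2$ and $T\ge d\ge5$. For every algorithm that is not given $\Sigma$, there is a distribution $\nu$ with
$$\Gamma(\Sigma)\sqrt T\le d^{1/6}T^{1/3}\qquad\text{and}\qquad\mathbb E\mathcal R_T\gtrsim d^{2/3}T^{1/3}/\log T.$$

Taking $T$ to be a large power of $d$ rules out every guarantee of the form $\widetilde O(\Gamma(\Sigma)\sqrt T+\mathrm{poly}(d)\,T^\alpha)$ with $\alpha<1/3$.

Both proofs, given in Appendix C, track the posterior covariance $P_t$ under a Gaussian prior, as Rusmevichientong and Tsitsiklis (2010) do. For Theorem 4.1, the key fact is that one observation with noise covariance $\Sigma$ raises $\operatorname{tr}(P_t^{-1}\Sigma)$ by at most one, whichever action is played. The definition of $\Gamma$ then keeps $\psi(P_t)$ large.

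## 5 Discussion

For fixed $p\in(1,2]$ and up to logarithms, the worst-case rate $d+\sqrt{dT\sigma_q^2}$ can be reached without knowing the covariance. The rate for a specific covariance is $d+\Gamma(\Sigma)\sqrt T$, and adapting to it has a price.

We do not claim that the factor $d^{4/3}$ in Theorem 3.5 is optimal. We also have not optimized the logarithms or the dependence on $q$. Finite action sets and the case $p>2$ are not treated here.

## A Regret Bound Proof for EVE

### A.1 Notations

Let $C$ be the matrix in Algorithm 1 and $v=\operatorname{tr}(C^{-1}\Sigma)$. By construction,
$$\psi(C)\le1,\qquad C\succeq\tfrac12d^{-2/q}I,\qquad v\le2\psi(C_0)\operatorname{tr}(C_0^{-1}\Sigma).$$
Also $v\le2d$, because $\operatorname{tr}\Sigma\le\mathbb E\|\theta_t\|_2^2\le d^{1-2/q}$. Hölder's inequality gives $\|w\|_C\le\sum_i|w_i|\sqrt{C_{ii}}\le\|w\|_p$. By duality, and since $\Sigma\preceq vC$,
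$$\|w\|_q\le\|w\|_{C^{-1}},\qquad w^\top\Sigma w\le v\|w\|_p^2.\tag{2}$$
Throughout this appendix, $W$ is the variable in step 2 of EVE. It satisfies $\mathbb EW=2v$.

### A.2 Proof

*Proof of Lemma 2.1.* In this proof, $C\succ0$ is arbitrary.

(a) The first inequality follows from $\Sigma\preceq\operatorname{tr}(C^{-1}\Sigma)C$. The second takes $C=I$, and the third is Hölder's inequality. For the rank bound, take $C=\Sigma+hI$ and let $h\downarrow0$.

(b) Cauchy–Schwarz gives $(\operatorname{tr}\Sigma^{1/2})^2\le\operatorname{tr}(C)\operatorname{tr}(C^{-1}\Sigma)$. The matrices $C=(\Sigma+hI)^{1/2}$ approach equality.

(c) Monotonicity is immediate. For the inequality, normalize near-minimizers for $M$ and $M'$ to have $\psi=1$, and use their sum. ∎

We next prove two geometric lemmas. In both, $\|x\|_q=1$, $a=a(x)$, $0<\varepsilon\le1/4$, and $\tau,H$ are as in Algorithm 3.

**Lemma A.1.** The convex function $G(w)=\|x+w\|_q-1-a^\top w$ satisfies $G(w)\le\frac q2\|w\|_q^2$. If $\|w\|_\infty\le\tau/q$, then also $G(w)\le2q\,w^\top Hw$.

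*Proof.* The Hessian of $\frac12\|\cdot\|_q^2$ is homogeneous of degree zero. At a point $\xi$ with $\|\xi\|_q=1$, it equals
$$(q-1)\operatorname{diag}(|\xi_i|^{q-2})-(q-2)a(\xi)a(\xi)^\top.$$
By Hölder's inequality, its quadratic form is at most $(q-1)\|w\|_q^2$. Hence $\|x+w\|_q^2\le1+2a^\top w+(q-1)\|w\|_q^2$. The first claim follows from $\sqrt{1+s}\le1+s/2$.

For the second claim, use $s-1\le(s^q-1)/q$ and apply Taylor's theorem in each coordinate:
$$G(w)\le\frac{q-1}2\sum_i(|x_i|+|w_i|)^{q-2}w_i^2\le\frac{q-1}2\Big(1+\frac1q\Big)^{q-2}w^\top Hw\le2q\,w^\top Hw.\qquad∎$$

**Lemma A.2.** Let $\|y\|_q\le1$ and $z=\varepsilon Hy$. Then $\|z\|_p\le2\varepsilon$, and the two queries $a\pm z$ have total regret at most $4\Delta(a)+8\rho\varepsilon^2$.

*Proof.* Hölder's inequality gives $\|Hy\|_p\le(\sum_i\max\{|x_i|,\tau\}^q)^{1-2/q}\le1+\varepsilon\le2$.

Put $N_\pm=\|a\pm z\|_p\ge1/2$. By concavity of $s\mapsto s^{p/2}$,
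$$\tfrac12\big(|a_i+z_i|^p+|a_i-z_i|^p\big)\le(a_i^2+z_i^2)^{p/2}.$$
The right side exceeds $|a_i|^p$ by at most $|z_i|^p$. When $a_i\ne0$, the excess is also at most $|a_i|^{p-2}z_i^2=|x_i|^{2-q}z_i^2$. Use the second bound when $|x_i|\ge\tau$ and the first otherwise:
$$\tfrac12(N_+^p+N_-^p)\le1+\varepsilon^2\sum_i|x_i|^{q-2}y_i^2+\big(\varepsilon\tau^{q-2}\|y\|_p\big)^p.$$
The sum is at most $1$ by Hölder's inequality. Since $\|y\|_p\le d^{1-2/q}$, the last term is at most $\varepsilon^{(2-2/q)p}=\varepsilon^2$. Thus $N_++N_-\le2+4\varepsilon^2$.

The gaps $\Delta_\pm$ of the two actions played satisfy
$$N_+\Delta_++N_-\Delta_-=2\Delta(a)+\rho(N_++N_--2).$$
The claim follows from $N_\pm\ge1/2$. ∎

We now analyze the estimator.

**Lemma A.3.** A block $Y$ of $\mathrm{Estimate}(n)$ has mean $\theta^\star$, and $\operatorname{Var}Y_i\le3C_{ii}v/n$.

*Proof.* Let $S=C^{-1/2}\Sigma C^{-1/2}$ and $w=C^{1/2}e_i$. Given its basis, a sweep has mean $\theta^\star$, and its $i$-th coordinate has variance $\sum_j(w^\top f_j)^2f_j^\top Sf_j$. For a uniform unit vector $f$,
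$$\mathbb E[(w^\top f)^2ff^\top]=\frac{\|w\|_2^2I+2ww^\top}{d(d+2)}.\tag{3}$$
Since $\operatorname{tr}S=v$ and $\|w\|_2^2=C_{ii}$, one sweep has variance at most $3C_{ii}v/d$ in coordinate $i$. Averaging $n/d$ sweeps gives the claim. ∎

Call a pair $(n,u)$ *tame* if $\mathbb E\min\{W,128nu\}\le8u$. This is a deterministic property.

**Lemma A.4.** For each tame pair $(n,u)$ there is a deterministic vector $\beta$ with
$$\|\beta\|_q\le1/n,\qquad\|\beta\|_{C^{-1}}\le\sqrt{v/n},$$
such that, except with probability $de^{-L/8}$, the output of $\mathrm{Estimate}(n)$ satisfies
$$\|\theta^\star-\beta-\hat\theta\|_q\le22\sqrt{u/n}.\tag{4}$$

*Proof.* The variable $W$ has the law of $g^2\|\theta-\theta'\|_{C^{-1}}^2$, where $g\sim\mathcal N(0,1)$ and $\theta,\theta'\sim\nu$ are independent. For $s,r\ge0$ we have $\min\{g^2s,r\}\ge\min\{g^2,1\}\min\{s,r\}$, and $\mathbb E\min\{g^2,1\}\ge1/2$. Tameness and Fubini's theorem therefore give a point $c$ with
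$$\mathbb E\min\{\|\theta-c\|_{C^{-1}}^2,\,128nu\}\le16u.$$

Let $F=\{\|\theta-c\|_{C^{-1}}^2>128nu\}$, whose probability $\alpha$ is at most $1/(8n)$. Let $\nu_0$ be $\nu$ conditioned on the complement of $F$, with mean $\theta^0$ and covariance $\Sigma_0$. Then $\operatorname{tr}(C^{-1}\Sigma_0)\le16u/(1-\alpha)\le19u$. Define
$$\beta=\theta^\star-\theta^0=\frac{\mathbb E[(\theta-\theta^\star)\mathbf 1_F]}{1-\alpha}.$$
Boundedness gives $\|\beta\|_q\le2\alpha/(1-\alpha)\le1/n$. Cauchy–Schwarz gives $\|\beta\|_{C^{-1}}\le\sqrt{\alpha v}/(1-\alpha)\le\sqrt{v/n}$.

With probability at least $7/8$, none of the $n$ reward vectors in a block falls in $F$. Conditionally on this, they are i.i.d. from $\nu_0$ and independent of the bases. Lemma A.3 for $\nu_0$ and Chebyshev's inequality then give $|Y_i-\theta_i^0|\le22\sqrt{C_{ii}u/n}$ with conditional probability at least $7/8$. Since $(7/8)^2>3/4$, the median obeys the same bound except with probability $e^{-L/8}$. A union bound over $i$ and $\psi(C)\le1$ give (4). ∎

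**Definition A.5.** Let $\mathcal E$ be the event that the following hold for all calls begun by round $T$. A call interrupted by the horizon is completed with imaginary rounds. The vector $\beta$ always refers to the current pair $(n,u_B)$.

- (E1) Every estimate satisfies $\|\hat\theta-\theta^\star\|_q\le4\sqrt{v/n}$. If $(n,u_B)$ is tame, it also satisfies (4) with $u=u_B$.
- (E2) Every capped test satisfies (1).
- (E3) Every repetition of a probe has $\|y\|_q\le1$ and $|\hat\mu-\mathbb ED|\le2\sqrt{u\operatorname{Var}D}$. These moments are conditional on $\hat\theta$ and $z$.
- (E4) In every probe with $(n,u_B)$ tame, some repetition has $|y^\top H\beta|\ge\|H\beta\|_C/(2\sqrt L)$.

**Lemma A.6.** $\mathbb P(\mathcal E)\ge1-\delta$.

*Proof.* Condition on the history before a call or repetition.

- (E1) fails with probability at most $2de^{-L/8}$, by Lemma A.3, median of means and Lemma A.4.
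- (E2) fails with probability at most $e^{-2L/3}$.
- (E3) fails with probability at most $2de^{-L/2}+e^{-L/8}$, since $|y_i|\le\sqrt{C_{ii}}$ for all $i$ implies $\|y\|_q\le1$.
- (E4) fails with probability at most $2^{-L}$. Indeed, $H\beta$ is fixed before the probe, and a standard Gaussian exceeds $1/2$ in absolute value with probability more than $1/2$.

Each of the four kinds of call or repetition begins at most $T$ times. The total is at most $7dTe^{-L/8}\le\delta$. ∎

**Lemma A.7.** On $\mathcal E$, a stage with $u_B\ge2v$ is not abandoned.

*Proof.* The spread test passes because $\mathbb EW=2v$. In a probe we have $u\ge u_B\ge2v$ and $\|\hat a\pm z\|_p\le3/2$. By (2), $\operatorname{Var}D\le9v/8\le u$, so its capped test passes. By Lemma A.2 and (E1),
$$|\mathbb ED|=|z^\top(\theta^\star-\hat\theta)|\le8\varepsilon\sqrt{v/n}=8\sqrt{uv}\le6u.$$
Now (E3) gives $|\hat\mu|\le8u$. ∎

The next lemma is the main step. Say that $\hat a$ is *certified at level $u$* if
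$$\Delta(\hat a)\le\frac{500q}B\Big(u_B+\sqrt{Luv}\Big).$$

**Lemma A.8.** On $\mathcal E$, passing the spread test certifies $\hat a$ at level $1/n$. Passing $\mathrm{Probe}(\varepsilon)$ afterwards certifies it at level $\varepsilon^2/n$.

*Proof.* By (E2), the pair $(n,u_B)$ is tame. By (E1), $\theta^\star=\hat\theta+\phi+\beta$ with $\|\phi\|_q\le22\sqrt{u_B/n}$. Put $\hat\rho=\|\hat\theta\|_q\ge B/n$ and $b=2\beta/\hat\rho$. Convexity and Lemma A.1 give
$$\Delta(\hat a)=\hat\rho\,G\Big(\frac{\phi+\beta}{\hat\rho}\Big)\le\frac{\hat\rho}2G\Big(\frac{2\phi}{\hat\rho}\Big)+\frac{\hat\rho}2G(b)\le\frac{484qu_B}B+\frac{\hat\rho}2G(b).\tag{5}$$
By (2) and Lemma A.4, $\|\beta\|_q^2\le n^{-1}\sqrt{v/n}$. The last term of (5) is therefore at most $q\|\beta\|_q^2/\hat\rho\le q\sqrt{v/n}/B$. This proves the first claim.

Now suppose that $\mathrm{Probe}(\varepsilon)$ passes, and let $u=\varepsilon^2/n\ge u_B$. Since $|D+z^\top\hat\theta|\le3/2$, we have $(D-D')^2\le9$, and the cap in the test has no effect. Thus (E2) gives $\operatorname{Var}D\le4u$, and (E3) gives $|\mathbb ED|\le12u$. In every repetition,
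$$|z^\top\beta|\le|\mathbb ED|+|z^\top\phi|\le12u+44\varepsilon\sqrt{u_B/n}\le56u.$$
By (E4),
$$\|H\beta\|_C\le112\sqrt L\,\varepsilon/n.\tag{6}$$

We check that the second bound of Lemma A.1 applies to $b$. Using $C\succeq\frac12d^{-2/q}I$, (6) and $B\ge320qd\sqrt L$,
$$\tau^{q-2}\|b\|_\infty\le\|Hb\|_2\le\sqrt2\,d^{1/q}\,\frac{224\sqrt L\,\varepsilon}B\le\frac{\varepsilon d^{-1/p}}q\le\frac{\tau^{q-1}}q.$$
Hence $\|b\|_\infty\le\tau/q$. By Lemma A.1, Cauchy–Schwarz, (6) and Lemma A.4,
$$\frac{\hat\rho}2G(b)\le\frac{4q}{\hat\rho}\beta^\top H\beta\le\frac{4qn}B\|H\beta\|_C\|\beta\|_{C^{-1}}\le\frac{448q}B\sqrt{Luv}.$$
Substituting into (5) proves the second claim. ∎

*Proof of Theorem 3.1.* Work on $\mathcal E$ and put $Q=B_0+\sqrt{qTv}$. By Lemma A.7, an abandoned stage has $B<\sqrt{2qTv}$. So every stage has $B\le3Q$. Since $v\le2d$, there are $O(L)$ stages. We bound the regret of each.

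*Steps 1 and 2.* Every value of $n$ that is used satisfies $n\rho\lesssim Q$. This is clear for $n=d$. Otherwise, the call with $n/2\le T$ was completed without meeting the stopping rule, and (E1) gives $(n/2)\rho\le B+4\sqrt{Tv}$. The two steps take $O(Ln)$ rounds for the largest $n$ used. Each round costs at most $2\rho$, for a total of $O(LQ)$.

*Step 3.* Consider a probe with $u=\varepsilon^2/n\ge u_B$, whether or not it passes. By Lemma A.8, $\hat a$ is already certified at a level of at most $16u$. The probe makes $O(L^2/u)$ pairs of queries. By Lemma A.2, its regret is at most a constant times
$$L^2\Big(\frac{\Delta(\hat a)}u+n\rho\Big)\lesssim L^2\Big(\frac qB+\frac qB\sqrt{\frac{Lv}{u_B}}+Q\Big)=L^2\Big(\frac qB+\frac{q\sqrt L}{B^2}\sqrt{qTv}+Q\Big)\lesssim L^2Q.$$
The lengths of the probes grow geometrically, so a stage has $O(L)$ of them.

*Step 4.* The first value of $\varepsilon$ that is not probed has $\varepsilon^2/n<u_B$. Hence $\hat a$ is certified at a level of at most $16u_B$, and
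$$T\Delta(\hat a)\lesssim\frac{qT}B\Big(u_B+\sqrt{Lu_Bv}\Big)=B+\sqrt{LqTv}.$$

Summing over the stages gives $\mathcal R_T\lesssim L^4Q$. The theorem follows from Lemma A.6 and $v\le2\psi(C_0)\operatorname{tr}(C_0^{-1}\Sigma)$. ∎

## B Regret Bound Proof for Algorithm 4

We use the following consequence of the matrix Bernstein inequality (Tropp, 2012). Let $Z$ be a random symmetric $d\times d$ matrix with $\|Z\|_{\rm op}\le r$ and $\|\mathbb EZ^2\|_{\rm op}\le r$. Then the average of $N$ independent copies is within $1/4$ of $\mathbb EZ$ in operator norm, except with probability $2de^{-cN/r}$. Here $c>0$ is absolute.

**Lemma B.1.** Suppose an iteration starts with $M\succeq\Sigma$ and $M\succeq\lambda I$. Except with probability $\delta/T$, its output $M'$ satisfies
$$\Sigma+\lambda I\preceq M'\preceq\Sigma+M/2+\lambda I.$$

*Proof.* Put $S=M^{-1/2}\Sigma M^{-1/2}\preceq I$. We have $X=f^\top w$, where $w=M^{-1/2}(\theta-\theta')$ for independent $\theta,\theta'\sim\nu$. Thus $\mathbb Eww^\top=2S$ and $\|w\|_2^2\le4d^{1-2/q}/\lambda=K$.

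By (3), $\mathbb E[Z\mid w]=ww^\top/2$, so $\mathbb EZ=S$. Moreover, $\|Z\|_{\rm op}\le d^2K$ and
$$Z^2=\frac{d^2}{16}(f^\top w)^4\big(d(d+2)ff^\top+I\big).$$
A coordinate of $f$ has fourth moment $3/(d(d+2))$ and sixth moment $15/(d(d+2)(d+4))$. Hölder's inequality therefore gives
$$\|\mathbb EZ^2\|_{\rm op}\le2d\,\mathbb E\|w\|_2^4\le4d^2K.$$
For $c_0$ large enough, $\|\hat S-S\|_{\rm op}\le1/4$ except with probability $\delta/T$. In that case $S\preceq\hat S+I/4\preceq S+I/2$, which gives the claim. ∎

*Proof of Theorem 3.5.* The initial matrix $K\lambda I$ dominates both $\Sigma$ and $\lambda I$. Let $J=\lceil\log_2K\rceil$. By induction with Lemma B.1, with probability at least $1-\delta$ the final matrix satisfies
$$\Sigma\preceq M\preceq2\Sigma+2\lambda I+2^{-J}K\lambda I\preceq2\Sigma+3\lambda I.$$
Lemma 2.1 then gives
$$\psi(C_0)\operatorname{tr}(C_0^{-1}\Sigma)\le2\Gamma(M)^2\lesssim\Gamma(\Sigma)^2+\lambda d^{1+2/q}=\Gamma(\Sigma)^2+4d^2/K.$$
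If $K=1$, there are no iterations. Otherwise they take $\widetilde O(d^2K)=\widetilde O(d^{4/3}T^{1/3})$ rounds. Apply Theorem 3.1 conditionally on $C_0$, and use $d\sqrt{T/K}\le d^{4/3}T^{1/3}$. ∎

## C Lower Bounds

We begin with an unbounded Gaussian model. The mean is $\mu\sim\mathcal N(0,P)$ with $P\succ0$. The reward is $a_t^\top(\mu+g_t)$, with independent $g_t\sim\mathcal N(0,\kappa^2\Sigma)$. Given the learner's randomness and the first $t$ observations, $\mu$ is Gaussian with some mean $m_t$ and covariance
$$P_t=\lim_{h\downarrow0}P_t^h,\qquad P_t^h=\Big(P^{-1}+\sum_{j\le t}\frac{a_ja_j^\top}{\kappa^2a_j^\top\Sigma a_j+h}\Big)^{-1}.\tag{7}$$
The limit covers noiseless observations. We have $0\preceq P_t\preceq P$, and $P-P_t$ has rank at most $t$. Let $\gamma_q$ be the $q$-th absolute moment of $\mathcal N(0,1)$, and put $\eta=2/(4^qq\gamma_q)$.

**Lemma C.1.** If $\psi(P_t)\ge(1-\eta)\psi(P)$ almost surely, then the expected regret in round $t+1$ of the Gaussian model is at least $\frac12\sqrt{\psi(P)}$.

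*Proof.* For real $r,s$ and $q\ge2$, we have $\frac12(|r+s|^q+|r-s|^q)\ge|r|^q+|s|^q$. Since $\mu-m_t$ is conditionally $\mathcal N(0,P_t)$, and hence symmetric,
$$\gamma_q\psi(P)^{q/2}=\mathbb E\|\mu\|_q^q\ge\mathbb E\|m_t\|_q^q+\gamma_q\mathbb E\psi(P_t)^{q/2}.$$
By Bernoulli's inequality, $\mathbb E\|m_t\|_q^q\le\gamma_q(q\eta/2)\psi(P)^{q/2}$. Hence $\mathbb E\|m_t\|_q\le\frac14\sqrt{\psi(P)}$, and this bounds the expected reward in round $t+1$. By Jensen's inequality, the expected optimal reward is
$$\mathbb E\|\mu\|_q\ge\big\|(\mathbb E|\mu_i|)_i\big\|_q=\sqrt{2/\pi}\,\sqrt{\psi(P)}\ge\tfrac34\sqrt{\psi(P)}.\qquad∎$$

*Proof of Theorem 4.1.* Set $\kappa=c/\sqrt{\log(2dT)}$, where $c>0$ is sufficiently small in terms of $q$. We use two priors, both with $\psi(P)\le\kappa^2$.

*Bounded rewards with covariance exactly $\Sigma$.* Let $\xi_t$ be independent copies of the vector $\xi$ that witnesses admissibility. Jensen's inequality gives $\psi(\Sigma)^{q/2}\le\mathbb E\|\xi\|_q^q\le1$.

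Write $[w]=w\mathbf 1\{\|w\|_q\le1/8\}$. For $g\sim\mathcal N(0,\kappa^2\Sigma)$, consider the measure
$$A\mapsto\mathbb E\Big[64\|g\|_q^2\,\mathbf 1\Big\{\|g\|_q>\tfrac18,\ \frac g{8\|g\|_q}\in A\Big\}\Big].$$
Its mass is at most $64\gamma_q^{2/q}\kappa^2\le1$. Put the remaining mass at $0$, and draw $\zeta_t$ independently from the resulting law. Then $\zeta_t$ is symmetric, has norm at most $1/8$, and has covariance $\kappa^2\Sigma-\operatorname{Cov}([g])$. Define
$$\theta_t=[\mu]+[g_t]+\zeta_t+\sqrt{1-\kappa^2}\,\xi_t.$$
Given $\mu$, these vectors are i.i.d. in the $\ell_q$ unit ball, with mean $[\mu]$ and covariance $\Sigma$.

Without the truncations, this is the Gaussian model with extra independent noise that the learner could simulate. Lemma C.1 therefore applies to the untruncated game. The two games coincide unless one of $\mu,g_1,\dots,g_T$ is truncated. Coordinatewise Gaussian tail bounds show that this has probability
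$$\omega\le2d(T+1)e^{-1/(128\kappa^2)}\le\gamma_q^{-2/q}/64.$$
By Cauchy–Schwarz, this event contributes at most $2\sqrt{\omega\,\mathbb E\|\mu\|_q^2}\le\frac14\sqrt{\psi(P)}$ to the expected regret of a round. So each round covered by Lemma C.1 costs at least $\frac14\sqrt{\psi(P)}$ in the bounded game.

*The term $d$.* Take $P=\kappa^2d^{-2/q}I$. Since $P-P_t$ has rank at most $t$,
$$\psi(P_t)\ge d^{2/q-1}\operatorname{tr}P_t\ge(1-t/d)\kappa^2.$$
Lemma C.1 applies for $0\le t\le\eta d$. The regret is at least $\frac\kappa4\min\{T,\eta d\}$.

*The term $\Gamma\sqrt T$.* Assume that $\Gamma=\Gamma(\Sigma)>0$. Choose $C\succ0$ with $\psi(C)=1$ and $\operatorname{tr}(C^{-1}\Sigma)\le(1+\eta/2)\Gamma^2$. Take $P=\kappa^2s^2C$, where $s^2=\min\{1,\eta\Gamma^2/(2T)\}$. By (7), for every action sequence and every $t\le T$,
$$\operatorname{tr}\big((P_t^h)^{-1}\Sigma\big)\le\frac{(1+\eta/2)\Gamma^2}{\kappa^2s^2}+\frac T{\kappa^2}\le\frac{(1+\eta)\Gamma^2}{\psi(P)}.$$
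The definition of $\Gamma$ now yields $\psi(P_t^h)\ge\psi(P)/(1+\eta)$. Letting $h\downarrow0$, we see that Lemma C.1 applies in every round. The regret is at least $\frac\kappa4\min\{T,\Gamma\sqrt{\eta T/2}\}$.

Use the prior that gives the larger bound, and fix a value of $\mu$ whose regret is at least the average. ∎

*Proof of Proposition 4.3.* Put $k=d-1$, $s=(k/(32T))^{1/3}$ and $\kappa=c/\sqrt{\log T}$, for a small absolute constant $c$. Draw $w$ from the centered Gaussian on $e_1^\perp$ with variance $\lambda=\kappa^2/k$ in each direction. With independent $Z_t\sim\mathrm{Bernoulli}(s)$ and $\zeta_t\sim\mathcal N(0,\kappa^2)$, let
$$\theta_t=\tfrac12e_1+Z_t(\zeta_te_1+w),\qquad\theta^\star=\tfrac12e_1+sw.$$

Let $b_t=a_t/\|a_t\|_2$, with $b_t=e_1$ if $a_t=0$. Let $\ell_t$ be the squared distance from $\theta^\star$ to the line $\mathbb Rb_t$, and put $\Lambda=\mathbb E\sum_t\ell_t$. The squared distance from $e_1$ to this line is
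$$r_t=1-b_{t,1}^2\le8\ell_t+8s^2\|w\|_2^2.$$

Reveal $Z_t$ and $b_t^\top\theta_t$ after round $t$. The posterior of $w$ is then Gaussian on $e_1^\perp$, with covariance $P_t$ of operator norm at most $\lambda$. Since $b_t^\top P_{t-1}b_t\le\kappa^2r_t$,
$$\operatorname{tr}P_{t-1}-\operatorname{tr}P_t=\frac{Z_t\|P_{t-1}b_t\|_2^2}{b_t^\top P_{t-1}b_t+\kappa^2(1-r_t)}\le Z_t\lambda r_t,$$
where $0/0=0$.

Suppose that $\Lambda\le Ts^2$. As $Z_t$ is independent of $r_t$, for every $t\le T$ we get
$$\mathbb E\operatorname{tr}P_t\ge\kappa^2-16\lambda Ts^3=\kappa^2/2.$$
The posterior variance orthogonal to $b_t$ then gives $\mathbb E\ell_t\ge s^2(\mathbb E\operatorname{tr}P_{t-1}-\lambda)\ge s^2\kappa^2/4$. Thus $\Lambda\ge Ts^2\kappa^2/4$, and the same bound is trivial if $\Lambda>Ts^2$.

Now replace $w$ by zero if $\|w\|_2>1/4$, and each $\zeta_t$ by zero if $|\zeta_t|>1/4$. This changes the game with probability at most $4Te^{-1/(32\kappa^2)}$. Since $\ell_t\le\|\theta^\star\|_2^2$ has bounded second moment, Cauchy–Schwarz shows that the truncated game has $\Lambda\ge Ts^2\kappa^2/8$ when $c$ is small enough.

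In the truncated game, $\|\theta_t\|_2\le1$ and $\Delta(a_t)\ge\rho-|b_t^\top\theta^\star|\ge\ell_t/2$. Some value of $w$ therefore has
$$\mathbb E\mathcal R_T\ge Ts^2\kappa^2/16\gtrsim d^{2/3}T^{1/3}/\log T.$$
For every $w$, the covariance is $s\,\mathbb E[\zeta_t^2]\,e_1e_1^\top+s(1-s)ww^\top$. By Lemma 2.1(b), $\Gamma(\Sigma)\sqrt T\le\sqrt{sT}\le d^{1/6}T^{1/3}$. ∎
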